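\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\J}{\bm{J}}
\newcommand{\x}{\bm{x}}

\title{Theory of On-line Ensemble Teacher Learning with Gaussian Inputs:\\
A Criterion for Statistical-Query Learnability and a Polynomial-Time Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ensemble teacher learning, each input is labeled by one perceptron drawn at random from a pool, and the student is not told which one. We ask when the student can acquire the mean vote of the whole pool. The inputs are $N$-dimensional standard Gaussian vectors, and the teachers have no thresholds. Define the \emph{edge} of a sub-ensemble as the root-mean-square correlation between its vote and a random perceptron. We give one learning rule that, for every finite or infinite ensemble, runs in time $\mathrm{poly}(N,1/\gamma)$ and reaches squared error $4\Delta^{1/6}+\gamma$. Here $\Delta$ is the largest norm of the vote of a sub-ensemble whose edge is at most $\gamma$. Conversely, a small edge defeats every statistical-query student. Consider any class of ensembles that is closed under rotation and under reweighting of the teachers. It follows that if some statistical-query student with unlimited computing power learns the class with polynomial query resources, then our rule learns it in polynomial time, and that one inequality for the edge decides when this happens. With correlational queries, the same holds for two-layer networks of any width that have unit hidden weights, no biases, absolute-value or error-function units, and signed output weights of bounded total size.
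\end{abstract}

\noindent\textbf{Keywords:} ensemble teacher learning, mixture of linear classifiers, on-line learning, boosting, statistical query, two-layer network

\section{Introduction}

A vote of many imperfect classifiers can be much better than any of its members, and bagging \cite{Breiman} and boosting \cite{FS} are built on this fact. Miyoshi and Okada \cite{MO} placed the ensemble on the side of the teacher. In their ensemble teacher learning, the student never meets the true teacher and receives each answer from one member of a pool of imperfect teachers. Utsumi et al.\ \cite{UMO} found that the benefit of the pool persists under the Hebbian rule and is eventually lost under the perceptron rule. Hara and Miyoshi \cite{HM} attributed the loss to the student ignoring some of the teachers, and showed that a margin restores the benefit. These studies treat symmetric pools and a student that is a single perceptron, which in general cannot represent the vote. The question behind them remains. For which ensembles can a student that hears one teacher at a time acquire the vote of all of them?

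In learning theory, the same model is called a mixture of linear classifiers \cite{SIM}. Chen et al.\ \cite{CDV} recover $K$ teachers with separation $\delta$ at a cost of $N^{O(\log K/\delta^2)}$ or $(N/\delta)^{O(K)}$. Diakonikolas et al.\ \cite{DKS} proved that a superpolynomial cost is necessary in the worst case for statistical-query (SQ) algorithms \cite{Kearns}. For related models, the implicit estimation of high moments \cite{LL,DK} has recently given polynomial-time algorithms, including ones for positive sums of rectified linear units \cite{DDWZ,Zheng} and for mixtures of linear regressions \cite{CQW}. These algorithms use positive semidefinite moment matrices. Networks with a few negative output weights have also been treated \cite{FewNeg}. In our model only odd moments are observable, and any number of teachers may cancel one another. General characterizations of SQ learning \cite{BFJ,Feldman} count queries and give no bound on time, while the leap complexity \cite{ABM} concerns targets that depend on a bounded number of directions. We know of no earlier criterion for efficient learning that covers arbitrary pools of teachers.

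In this paper, we give such a criterion for Gaussian inputs and teachers without thresholds. It is a general form of the diagnosis of Hara and Miyoshi: learning fails when there are teachers whom the student cannot hear. We first recall that an ensemble on which a random perceptron has almost no edge defeats every SQ student once it is rotated (Theorem \ref{thm:lower}). The argument is a standard second-moment bound \cite{BFJ,AB}, and the edge is essentially the initial alignment of Abbe et al.\ \cite{ACHM}. We then prove our main result, a converse (Theorem \ref{thm:main}). If a random perceptron has an inverse-polynomial edge on every sub-ensemble whose vote is not negligible, then the whole vote can be learned in polynomial time. This is a boosting theorem in which the teachers are reweighted and the inputs are not. Next, we deduce that our rule competes with every SQ student, up to polynomial losses in cost and accuracy, on every class closed under rotation and reweighting (Theorem \ref{thm:opt}). Finally, we give examples and an extension to two-layer networks with signed output weights (Theorem \ref{thm:net}).

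The rule uses two tools from earlier work. One is the construction of nested subspaces of tensors, one degree at a time \cite{LL,DK,Zheng}. The other is the method of Cao et al.\ \cite{CQW} for measuring moments of polynomially high degree. The new part consists of Lemmas \ref{lem:two} and \ref{lem:dist}, which replace the positivity assumed in those works.

\section{Model}

We begin with the teachers. The input $\x\in\R^N$, $N\ge2$, has independent standard Gaussian elements. A perceptron with a unit weight vector $\B$ outputs $s_{\B}(\x)=\sgn(\B\cdot\x)$. The different scaling used in ref.~\cite{HM} does not affect this output. An \emph{ensemble} is any Borel probability measure $\mu$ on the unit sphere, for example the uniform measure on $K$ teachers. At each iteration, a teacher $\B\sim\mu$ and an input $\x$ are drawn independently, and the student receives only $\x$ and $\sigma=s_{\B}(\x)$.

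For functions of $\x$ we write $\ip{f}{g}=\E[f(\x)g(\x)]$ and $\|f\|^2=\ip ff$. For tensors, the same symbols denote the Euclidean inner product and norm. The \emph{vote} of a measure $\nu$ of total mass $|\nu|\le1$ is
\begin{equation}
f_\nu(\x)=\int s_{\B}(\x)\,d\nu(\B),\qquad \|f_\nu\|\le|\nu| .
\end{equation}
Thus $f_\mu(\x)=\E[\sigma\mid\x]$. A student \emph{learns $\mu$ to error $\epsilon$} if, with probability at least $2/3$, it outputs a function $\hat f$ with $\|\hat f-f_\mu\|\le\epsilon$. The function $\hat f$ need not be a perceptron.

Such a student reproduces bagging. For an odd number $K$ of equally likely teachers we have $|f_\mu|\ge1/K$, so $\sgn\hat f$ differs from their majority vote with probability at most $K^2\epsilon^2$. The two generalization errors, measured against any true teacher, differ by at most this amount.

Next, we define the quantities that govern learning. A \emph{sub-ensemble} of $\mu$ is a measure $\nu=\psi\mu$, where $\psi$ is measurable, $0\le\psi\le1$, and $\psi(-\B)=\psi(\B)$. The \emph{edge} of $\nu$ is
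\begin{equation}
\chi(\nu)=\big(\E_{\J}\ip{s_{\J}}{f_\nu}^2\big)^{1/2},
\end{equation}
where $\J$ is uniform on the sphere. When $|\nu|=1$, the number $\ip{s_{\J}}{f_\nu}$ is one minus twice the probability that $\J$ disagrees with the label. The edge therefore measures how far a randomly initialized student is from a fair coin. The \emph{hidden part} of $\mu$ at level $\gamma$ is
\begin{equation}
\Delta_\mu(\gamma)=\sup\{\|f_\nu\| : \nu \text{ is a sub-ensemble of }\mu,\ \chi(\nu)\le\gamma\}.
\end{equation}

We also need the Hermite expansion of the vote. Let $h_n$ be the orthonormal Hermite polynomials, and let $h_\alpha(\x)=\prod_ih_{\alpha_i}(x_i)$. For a unit vector $\B$,
\begin{equation}
h_n(\B\cdot\x)=\sum_{|\alpha|=n}\sqrt{\frac{n!}{\alpha!}}\,\B^\alpha h_\alpha(\x). \label{eq:add}
\end{equation}
Hence $\ip{h_n(\B\cdot\x)}{h_n(\B'\cdot\x)}=(\B\cdot\B')^n$. Write $\sgn=\sum_nc_nh_n$, where $n$ runs over odd integers. Then
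\begin{equation}
\ip{s_{\J}}{s_{\B}}=\frac2\pi\arcsin(\J\cdot\B)=\sum_nc_n^2(\J\cdot\B)^n, \label{eq:kernel}
\end{equation}
so $c_n^2=\frac{2}{\pi n}\binom{2m}{m}4^{-m}$ for $n=2m+1$. Since $n^{-1}\le\binom{2m}m4^{-m}\le n^{-1/2}$, we have
\begin{equation}
\sum_nc_n^2=1,\qquad \frac1{2n^2}\le c_n^2\le n^{-3/2},\qquad \sum_{n>t}c_n^2\le 3t^{-1/2}\quad(t\ge1). \label{eq:c}
\end{equation}
With the moment tensors $M_n(\nu)=\int\B^{\otimes n}d\nu$, we obtain
\begin{equation}
\|f_\nu\|^2=\sum_nc_n^2\|M_n(\nu)\|^2 . \label{eq:parseval}
\end{equation}

Running time is counted in operations on real numbers. As in ref.~\cite{Zheng}, Gaussian sampling and matrix decompositions are treated as exact.

\subsection{Failure of learning when the edge is small}

An \emph{SQ student} with $Q\ge1$ queries of tolerance $\tau\le1$ adaptively chooses $Q$ functions $\phi(\x,\sigma)$ with values in $[-1,1]$. For each one it is told $\E\phi(\x,\sigma)$ with an arbitrary error of size at most $\tau$, and it must succeed for every choice of these errors. It may be randomized, and its computing power is unlimited. This model includes learning by averaged bounded updates that are known to limited precision, whatever the architecture of the student.

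Let $O$ be a uniformly random orthogonal matrix, and let $O\nu$ denote the rotated measure.

\begin{lemma}\label{lem:align}
If $|\nu|\le1$ and $\|g\|\le1$, then $\E_O\ip{g}{f_{O\nu}}^2\le\chi(\nu)$. In particular, for every odd $n$,
\begin{equation}
\|M_n(\nu)\|^2\le 2n^2N^n\chi(\nu). \label{eq:low}
\end{equation}
\end{lemma}

\begin{proof}
The expectation equals $\ip g{Cg}$ for the operator $C=\E_O[f_{O\nu}\otimes f_{O\nu}]$, so it is at most the Hilbert--Schmidt norm of $C$. Rotation invariance and the Cauchy--Schwarz inequality give
\[
\|C\|_{\rm HS}^2=\E_O\ip{f_\nu}{f_{O\nu}}^2\le\int\E_O\ip{f_\nu}{s_{O\B}}^2\,d\nu(\B)\le\chi(\nu)^2 .
\]
For eq.~\eqref{eq:low}, sum the first claim over the at most $N^n$ functions $g=h_\alpha$ with $|\alpha|=n$. The sum equals $c_n^2\|M_n(\nu)\|^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mu$ be an ensemble and let $0<\epsilon\le\|f_\mu\|/2$. If an SQ student with $Q$ queries of tolerance $\tau$ learns every rotation of $\mu$ to error $\epsilon$, then
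\begin{equation}
\chi(\mu)\left(\frac Q{\tau^2}+\frac1{3\epsilon^2}\right)\ge\frac23 . \label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
Fix the random choices of the student, and answer every query as if $\sigma$ were a fair coin independent of $\x$. This determines $Q$ queries and an output $\hat f$, none of which depends on $O$.

The true value of a query $\phi$ under $O\mu$ differs from our answer by $\ip g{f_{O\mu}}$, where $g=(\phi(\cdot,1)-\phi(\cdot,-1))/2$. By Lemma \ref{lem:align} and Markov's inequality, all our answers are admissible except with probability $Q\chi(\mu)/\tau^2$.

If $\|\hat f-f_{O\mu}\|\le\epsilon$, then $\hat f\neq0$ and $\ip{\hat f/\|\hat f\|}{f_{O\mu}}^2\ge\|f_\mu\|^2-\epsilon^2\ge3\epsilon^2$. By Lemma \ref{lem:align}, this has probability at most $\chi(\mu)/(3\epsilon^2)$. Thus, if the fair-coin answer is given whenever it is admissible, the probability of success is at most the left side of eq.~\eqref{eq:lower}.
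\end{proof}

For example, place an odd number $K$ of teachers at equal intervals on a great circle, as in ref.~\cite{DKS}. Then $\|f_\mu\|\ge1/K$, and $M_n(\mu)=0$ for odd $n<K$. Equation \eqref{eq:kernel} gives $\chi(\mu)^2\le\E_{\J}(\J\cdot\B)^{2K}\le(K/N)^K$. The vote is substantial, but the edge is superpolynomially small when $K$ grows slowly with $N$.

\section{Theory of Proposed Learning Rule}

In this section, we prove that a substantial sub-ensemble with a small edge is the only thing that can prevent efficient learning.

\begin{theorem}\label{thm:main}
There is a learning rule with the following property. Given $\gamma\in(0,1)$ and examples from any ensemble $\mu$, it uses $\mathrm{poly}(N,1/\gamma)$ examples and operations. With probability at least $9/10$, it outputs a function $\hat f$ such that
\begin{equation}
\|\hat f-f_\mu\|^2\le4\,\Delta_\mu(\gamma)^{1/6}+\gamma .
\end{equation}
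The function $\hat f$ can be evaluated in time $\mathrm{poly}(N,1/\gamma)$. The polynomials are universal and do not involve the number of teachers. The rule can also be run as an SQ student with $Q,1/\tau\le\mathrm{poly}(N,1/\gamma)$.
\end{theorem}

Throughout this section, we write $\Delta=\Delta_\mu(\gamma)$ and $M_n=M_n(\mu)$.

We first explain how the student measures a moment that is too large to write down. An array $T(a_1,\dots,a_r)$ is a \emph{train of width $w$} if it is given as a product $T_1(a_1)\cdots T_r(a_r)$ of matrices with at most $w$ rows and columns, the product being a scalar \cite{Oseledets}. A tensor product of trains is a train. A linear combination of trains is a train whose width is the sum of their widths.

\begin{lemma}\label{lem:measure}
Let $T\in(\R^N)^{\otimes n}$ be a train of width $w$, and let $0<\eta<1$. In time $\mathrm{poly}(N,n,w,1/\eta)$ one can construct a function $G_T\in\operatorname{span}\{h_\alpha:|\alpha|=n\}$, which can be evaluated within the same time, such that $\|G_T\|\le\|T\|$ and
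\[
\big|\ip{G_T}{h_n(\B\cdot\x)}-\ip T{\B^{\otimes n}}\big|\le\eta\|T\|\qquad\text{for every unit vector }\B .
\]
\end{lemma}

The idea of this lemma is due to Cao et al.\ \cite{CQW}, and a proof is given in the Appendix. For odd $n$ and $\|T\|=1$, the variable $\sigma G_T(\x)/c_n$ has a mean within $\eta$ of $\ip T{M_n}$ and a second moment of at most $2n^2$. Averaging it over fresh examples therefore \emph{measures} $\ip T{M_n}$. By Chebyshev's inequality, any inverse-polynomial accuracy and failure probability can be reached at polynomial cost. The rule uses examples in no other way, so it never stores them.

Next, we state the rule. Put
\[
L=\lceil400\gamma^{-4}\rceil,\qquad n_0=\lceil36\gamma^{-2}\rceil,\qquad \xi=\gamma/6,\qquad \eta_0=\gamma/10 .
\]
Let $H=\R^N\otimes\R^N$, and let $\Pi_U$ denote the orthogonal projection onto a subspace $U$.

\medskip\noindent\emph{Step 1: random students.} Draw independent uniform unit vectors $\J_1,\dots,\J_L$. They define the vector
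\[
\Psi(\B)=L^{-1/2}\big(\ip{s_{\J_1}}{s_{\B}},\dots,\ip{s_{\J_L}}{s_{\B}}\big),\qquad \|\Psi(\B)\|\le1 .
\]

\noindent\emph{Step 2: splitting.} Set $V_0=\R$. For $j=1,\dots,\lfloor n_0/2\rfloor$, suppose that $V_{j-1}\subset H^{\otimes(j-1)}$ has been constructed. Define
\begin{equation}
Z_j(\B)=\Pi_{V_{j-1}\otimes H}\,\B^{\otimes2j},\qquad
\Gamma_j=\int Z_j\,\big(Z_1\otimes\Psi,\ \dots,\ Z_j\otimes\Psi\big)^{\mathsf T}d\mu .
\end{equation}
Estimate the matrix $\Gamma_j$ to within $\xi$ in operator norm. Let $V_j$ be the span of the left singular vectors of the estimate whose singular values exceed $2\xi$. Let $E_j$ be its orthogonal complement in $V_{j-1}\otimes H$, so that
\begin{equation}
V_{j-1}\otimes H=V_j\oplus E_j. \label{eq:split}
\end{equation}

\noindent\emph{Step 3: reconstruction.} For each odd $n=2m+1\le n_0$, form the subspace
\begin{equation}
W_n=\Big(V_m\oplus\bigoplus_{i=1}^mE_i\otimes V_{m-i}\Big)\otimes\R^N\ \subset\ (\R^N)^{\otimes n}. \label{eq:W}
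\end{equation}
Measure the coordinates of $M_n$ in an orthonormal basis of $W_n$, and obtain $\hat M_n\in W_n$ with $\|\hat M_n-\Pi_{W_n}M_n\|\le\eta_0$. Apply Lemma \ref{lem:measure} with accuracy $\eta_0$ and output
\[
\hat f=\sum_{n\le n_0}c_nG_{\hat M_n}.
\]

The terms $E_i\otimes V_{m-i}$ in eq.~\eqref{eq:W} are what allows for cancellation. Identify a tensor $p\in E_i$ with the even polynomial $p(\B)=\ip p{\B^{\otimes2i}}$. In the positive models, one measures $\int p^2d\mu$. If this is small, then $p$ nearly vanishes on the teachers and can be discarded. Here we know only that $\int p^2\Psi\,d\mu$ is small, and $p$ may be large on teachers who cancel. We show that a product of \emph{two} such polynomials can still be discarded. This is enough, because retaining one factor from the spaces $E_i$ keeps the dimension polynomial.

We now analyze the rule. The operators $s_{\J_a}\otimes s_{\J_a}$ are independent and have Hilbert--Schmidt norm one. Their average thus differs from its expectation by at most $1/L$ in mean squared Hilbert--Schmidt norm. With probability at least $99/100$, the difference has norm at most $\gamma^2/2$. In that case, simultaneously for all $\nu$ with $|\nu|\le1$,
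\begin{equation}
\chi(\nu)^2\le\frac1L\sum_{a=1}^L\ip{s_{\J_a}}{f_\nu}^2+\frac{\gamma^2}2=\Big\|\int\Psi\,d\nu\Big\|^2+\frac{\gamma^2}2 . \label{eq:probe}
\end{equation}
In the next two lemmas, we assume eq.~\eqref{eq:probe} and assume that all estimates have the stated accuracy.

\begin{lemma}\label{lem:two}
Let $p\in E_i$ and $p'\in E_j$ have norm at most one. For every odd $l$,
\[
\Big\|\int p(\B)p'(\B)\,\B^{\otimes l}\,d\mu\Big\|\le\frac{2\Delta}{|c_l|}.
\]
\end{lemma}

\begin{proof}
We may assume $i\le j$. The vector $p'$ is orthogonal to the singular vectors retained at stage $j$, so $\|\Gamma_j^{\mathsf T}p'\|\le3\xi=\gamma/2$. In the same way, $\|\Gamma_i^{\mathsf T}p\|\le\gamma/2$. Also, $p(\B)=\ip p{Z_i(\B)}$ and $p'(\B)=\ip{p'}{Z_j(\B)}$. Contract the $i$th block of $\Gamma_i^{\mathsf T}p$ with $p$, and the $i$th and $j$th blocks of $\Gamma_j^{\mathsf T}p'$ with $p$ and $p'$, respectively. This shows that each of the vectors
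\[
\int p^2\Psi\,d\mu,\qquad\int pp'\Psi\,d\mu,\qquad\int p'^2\Psi\,d\mu
\]
has norm at most $\gamma/2$.

The functions $\psi_\pm=(p\pm p')^2/4$ are even and take values in $[0,1]$ on the sphere. Hence $\nu_\pm=\psi_\pm\mu$ are sub-ensembles, and the bounds above give $\|\int\Psi\,d\nu_\pm\|\le\gamma/2$. By eq.~\eqref{eq:probe}, $\chi(\nu_\pm)\le\gamma$, and therefore $\|f_{\nu_\pm}\|\le\Delta$. Equation \eqref{eq:parseval} now gives $\|M_l(\nu_\pm)\|\le\Delta/|c_l|$. Since $pp'=\psi_+-\psi_-$, the integral in the statement is $M_l(\nu_+)-M_l(\nu_-)$.
\end{proof}

\begin{lemma}\label{lem:dist}
For every odd $n\le n_0$, we have $\|M_n-\Pi_{W_n}M_n\|^2\le\min(1,n^3\Delta)$.
\end{lemma}

\begin{proof}
The bound by one follows from $\|M_n\|\le1$. Iterating eq.~\eqref{eq:split} gives the orthogonal decomposition
\begin{equation}
H^{\otimes m}=V_m\oplus\bigoplus_{i=1}^mE_i\otimes H^{\otimes(m-i)} . \label{eq:iterate}
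\end{equation}
Let $n=2m+1$, and apply eq.~\eqref{eq:iterate} again to each factor $H^{\otimes(m-i)}$. We find
\[
W_n^\perp=\bigoplus_{i,j\ge1,\ i+j\le m}E_i\otimes E_j\otimes(\R^N)^{\otimes l},\qquad l=n-2i-2j .
\]
Fix $i$ and $j$, and put
\[
Y(\B)=\Pi_{E_i}\B^{\otimes2i}\otimes\Pi_{E_j}\B^{\otimes2j}\otimes\B^{\otimes l}.
\]
The component of $M_n$ in the corresponding summand is $C=\int Y\,d\mu$. Fix a unit vector $\B'$, and apply Lemma \ref{lem:two} with $p=\Pi_{E_i}\B'^{\otimes2i}$ and $p'=\Pi_{E_j}\B'^{\otimes2j}$. This gives $|\ip C{Y(\B')}|\le2\Delta/|c_l|$. Integrating over $\B'$, we obtain
\begin{equation}
\|C\|^2=\int\ip C{Y(\B')}\,d\mu(\B')\le\frac{2\Delta}{|c_l|} . \label{eq:component}
\end{equation}
The right side is at most $3n\Delta$ by eq.~\eqref{eq:c}, and there are at most $n^2/8$ pairs $(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first bound the error. Let $f_n=\int h_n(\B\cdot\x)\,d\mu$. Then $f_\mu=\sum_nc_nf_n$ and $\|f_n\|=\|M_n\|$. Since $\|\hat M_n\|\le2$, Lemma \ref{lem:measure} gives $\ip{G_{\hat M_n}}{f_n}\ge\ip{\hat M_n}{M_n}-2\eta_0$. Combining this with $\|G_{\hat M_n}\|\le\|\hat M_n\|$ and Lemma \ref{lem:dist}, we get
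\[
\|G_{\hat M_n}-f_n\|^2\le\|\hat M_n-M_n\|^2+4\eta_0\le\min(1,n^3\Delta)+5\eta_0 .
\]
Different degrees are orthogonal. By eq.~\eqref{eq:c},
\[
\|\hat f-f_\mu\|^2\le\sum_nc_n^2\min(1,n^3\Delta)+5\eta_0+3n_0^{-1/2}.
\]
The last two terms add up to at most $\gamma$. If $\Delta>0$, split the sum at $t=\Delta^{-1/3}\ge1$. The terms with $n\le t$ contribute at most $t^{5/2}\Delta=\Delta^{1/6}$. The others contribute at most $3t^{-1/2}=3\Delta^{1/6}$. This proves the error bound.

We next bound the cost. The squared Frobenius norm of $\Gamma_j$ is at most $j$, so at most $j/\xi^2$ of its singular values exceed $\xi$. An accurate estimate therefore gives
\[
\dim V_j\le j/\xi^2 .
\]
This bound does not depend on the earlier dimensions. If it is ever violated, the rule stops and outputs zero. Hence $V_j$, $E_j$, $W_n$, and the matrices $\Gamma_j$ all have dimensions $\mathrm{poly}(N,1/\gamma)$.

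We store a basis of $V_j$ or $E_j$ through its coordinates in $V_{j-1}\otimes H$. Each basis vector is then a train of width at most $N\max_i\dim V_i$. The product basis of $W_n$ also consists of such trains. Its coordinates can therefore be measured, and $\hat M_n$ is a train of polynomial width.

By eq.~\eqref{eq:kernel}, each entry of $\Gamma_j$ has the form
\begin{equation}
L^{-1/2}\sum_nc_n^2\,\ip{T\otimes T'\otimes\J_a^{\otimes n}}{M_{2j+2i+n}}, \label{eq:entry}
\end{equation}
where $T$ and $T'$ are basis vectors of $V_{j-1}\otimes H$ and $V_{i-1}\otimes H$. Every degree $2j+2i+n$ is odd, and every test tensor is a train of norm one and polynomial width. By eq.~\eqref{eq:c}, the terms with $n>9\eta^{-2}$ contribute at most $\eta$. Thus each entry can be measured to any inverse-polynomial accuracy, which suffices for Step 2.

There are polynomially many measurements in all. We choose their sample sizes so that the total failure probability is at most $9/100$. Finally, clipping a function $G$ with $\|G\|\le1$ to $[-b,b]$ changes $\E[\sigma G]$ by at most $1/b$. Each measurement can therefore be replaced by one statistical query of inverse-polynomial tolerance.
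\end{proof}

\section{Results}

We first combine Theorems \ref{thm:lower} and \ref{thm:main}. Call a class of ensembles \emph{closed} if, together with $\mu$, it contains every rotation of $\mu$ and the normalization $\nu/|\nu|$ of every nonzero sub-ensemble $\nu$ of $\mu$. Any condition on the angles among the teachers of a pool defines a closed class, provided that the selection probabilities are left free and may be zero. Examples are bounds on the separation, rank, or number of the teachers, and the class of all ensembles on rotated copies of one given set.

\begin{theorem}\label{thm:opt}
For each $N\ge2$, let $\mathcal C_N$ be a closed class of ensembles in dimension $N$.

{\rm(i)} Suppose that some SQ student with $Q$ queries of tolerance $\tau$ learns every member of $\mathcal C_N$ to error $\epsilon<1/2$. Then the proposed rule with $\gamma=\epsilon^3\tau^2/Q$ learns every member to error $3\epsilon^{1/12}$ in time $\mathrm{poly}(N,Q,1/\tau,1/\epsilon)$.

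{\rm(ii)} The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] For all $N$ and $\epsilon$, some SQ student with $Q,1/\tau\le\mathrm{poly}(N,1/\epsilon)$ learns every member of $\mathcal C_N$ to error $\epsilon$.
\item[\rm(b)] There is a constant $a\ge1$ such that $\chi(\mu)\ge(\|f_\mu\|/N)^a$ for all $N$ and all $\mu\in\mathcal C_N$.
\item[\rm(c)] For all $N$ and $\epsilon$, the proposed rule with some $1/\gamma\le\mathrm{poly}(N,1/\epsilon)$ learns every member of $\mathcal C_N$ to error $\epsilon$, and hence does so in time $\mathrm{poly}(N,1/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that some $\mu\in\mathcal C_N$ has a sub-ensemble $\nu$ with $\chi(\nu)\le\gamma$ and $\|f_\nu\|\ge2\epsilon$. Then $|\nu|\ge2\epsilon$. The ensemble $\bar\nu=\nu/|\nu|$ and all its rotations belong to $\mathcal C_N$, and
\[
\|f_{\bar\nu}\|\ge2\epsilon,\qquad\chi(\bar\nu)\le\frac{\epsilon^2\tau^2}{2Q}.
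\]
For $\bar\nu$, the left side of eq.~\eqref{eq:lower} is at most $\epsilon^2/2+1/6<2/3$. This contradicts Theorem \ref{thm:lower}. Hence $\Delta_\mu(\gamma)\le2\epsilon$, and Theorem \ref{thm:main} bounds the squared error by $4(2\epsilon)^{1/6}+\epsilon^3\le9\epsilon^{1/6}$.

(ii) Assume (a), and let $f_\mu\ne0$. Theorem \ref{thm:lower} with $\epsilon=\|f_\mu\|/2$ bounds $1/\chi(\mu)$ by a fixed polynomial in $N/\|f_\mu\|\ge2$. This gives (b).

Assume (b). For a nonzero sub-ensemble $\nu$ of $\mu\in\mathcal C_N$,
\[
\chi(\nu)=|\nu|\,\chi(\bar\nu)\ge|\nu|\,(\|f_{\bar\nu}\|/N)^a\ge(\|f_\nu\|/N)^a .
\]
Thus $\Delta_\mu(\gamma)\le N\gamma^{1/a}$, and Theorem \ref{thm:main} gives (c).

Finally, (c) implies (a) because the rule can be run as an SQ student.
\end{proof}

The student in (a) may be designed for the class and may compute without limit. The student in (c) knows nothing about the class except one number, $\gamma$. Part (i) also applies to classes whose complexity is superpolynomial.

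Next, we illustrate the criterion with two families in which teachers can cancel. In each case, a learning guarantee follows from a short inequality between moments. By Theorem \ref{thm:main}, error $\epsilon$ is reached once $\Delta_\mu(\gamma)\le(\epsilon/3)^{12}$ and $\gamma\le\epsilon^2/2$. It is therefore enough to find, for each $\delta\in(0,1)$, a level $\gamma$ at which $\Delta_\mu(\gamma)\le\delta$.

\begin{proposition}\label{prop:true}
Suppose that there is a unit vector $\A$, unknown to the student, such that $\A\cdot\B\ge R_B>0$ for every teacher $\B$ in the support of $\mu$, apart from at most $s$ arbitrary exceptions. Here $R_B\le1$. Given $R_B$ and $s$, the proposed rule learns $\mu$ to error $\epsilon$ in time $(N/\epsilon)^{O(s+1)}R_B^{-O(1)}$.
\end{proposition}

\begin{proof}
Let $\B_1,\dots,\B_s$ be a list of unit vectors containing the exceptions, and put $D=4s+1$. Let $\nu$ be a sub-ensemble with $\chi(\nu)\le\gamma$. By eq.~\eqref{eq:low},
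\[
\zeta:=\max_{\text{odd }j\le D}\|M_j(\nu)\|\le\min\big(1,(2D^2N^D\gamma)^{1/2}\big).
\]
Fix a unit vector $\bm v$. Put $z=\bm v\cdot\B$ and $\omega_i(y)=\prod_{k\le i}(y-(\bm v\cdot\B_k)^2)$. For $y\in[0,1]$, Newton's interpolation formula gives
\[
y^m=\sum_{i<s}b_i\omega_i(y)+b_s(y)\omega_s(y),
\]
where each divided difference $b_i$, including $b_s(y)$, lies between $0$ and $\binom mi$.

The absolute values of the coefficients of $\omega_i$ add up to at most $2^i$. Hence $|\int z\,\omega_i(z^2)\,d\nu|\le2^i\zeta$ for $i<s$. Since $\omega_s(z^2)$ vanishes on the exceptions,
\[
R_B\int\omega_s(z^2)^2d\nu\le\int(\A\cdot\B)\,\omega_s(z^2)^2d\nu\le4^s\zeta .
\]
For $n=2m+1$, these bounds and the Cauchy--Schwarz inequality give
\[
\Big|\int(\bm v\cdot\B)^nd\nu(\B)\Big|\le(s+1)\,n^s\sqrt{\zeta/R_B}.
\]
Integrating over $\bm v$ with respect to $\nu$ gives the same bound for $\|M_n(\nu)\|^2$. With $t=36\delta^{-4}$, eqs.~\eqref{eq:c} and \eqref{eq:parseval} yield
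\[
\|f_\nu\|^2\le(s+1)\,t^s\sqrt{\zeta/R_B}+\delta^2/2 .
\]
This is at most $\delta^2$ for $\gamma=R_B^2(\delta/N)^{C(s+1)}$, where $C$ is a sufficiently large absolute constant.
\end{proof}

The case $s=0$ contains the model of ref.~\cite{HM} with $R_B>0$. The case $s=K$ covers any $K$ teachers without a separation assumption. The example following Theorem \ref{thm:lower} shows that an exponent linear in $s$ is necessary for SQ students, for fixed $s$ and small $\epsilon$. Bounding high moments by low ones is an idea that appears for narrow networks in ref.~\cite{Schur}.

\begin{proposition}\label{prop:orth}
Fix $c>0$. Suppose that any two teachers in the support of $\mu$ satisfy $\B=\pm\B'$ or $|\B\cdot\B'|\le N^{-c}$. Then the proposed rule learns $\mu$ to error $\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)$, with an exponent that depends only on $c$.
\end{proposition}

\begin{proof}
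Consider $\|M_n(\nu)\|^2=\iint(\B\cdot\B')^nd\nu\,d\nu$. The pairs with $\B=\pm\B'$ contribute the same amount for every odd $n$. The other pairs contribute at most $N^{-cn}$ in absolute value. If $D$ is odd and $\chi(\nu)\le\gamma$, then eq.~\eqref{eq:low} gives
\[
\|f_\nu\|^2\le\sup_{\text{odd }n}\|M_n(\nu)\|^2\le2D^2N^D\gamma+2N^{-cD}.
\]
Take the least odd $D$ with $N^{-cD}\le\delta^2/4$, and put $\gamma=\delta^2/(4D^2N^D)$. Then $\|f_\nu\|\le\delta$ and $N^D\le N^2(4/\delta^2)^{1/c}$.
\end{proof}

For $c<1/2$, such a pool may contain $\exp(\Omega(N^{1-2c}))$ teachers with arbitrary orientations, and no common true teacher is assumed.

Finally, we extend the theory to other two-layer networks. Let $g=\sum_nc_nh_n$ be a known even or odd activation function with $\sum_nc_n^2=1$. Let $n(\eta)$ be the least positive integer with $\sum_{n>n(\eta)}c_n^2\le\eta$. Assume that there is a constant $a$ such that, for all $\eta\le1/2$,
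\begin{equation}
n(\eta)\le\eta^{-a},\qquad |c_n|\ge\eta^a\quad\text{for all }n\le3n(\eta)\text{ having the parity of }g. \label{eq:regular}
\end{equation}
Put $s_{\B}(\x)=g(\B\cdot\x)$, and let $\mu$ be a \emph{signed} measure on the sphere with total variation at most one. Then $f_\mu$ is a network of arbitrary width with output weights of both signs. Sub-ensembles, $\chi$, $\Delta_\mu$, and closed classes are defined as before, with $|\nu|$ denoting total variation. An example is now a pair $(\x,y)$ with $\E[y\mid\x]=f_\mu(\x)$, where $\E y^4$ is bounded by a constant. A \emph{correlational query} returns $\E[y\phi(\x)]$ to within $\tau$, for a function $\phi$ with $\|\phi\|\le1$.

\begin{theorem}\label{thm:net}
In this setting, Theorem \ref{thm:main} holds with the bound
\[
\|\hat f-f_\mu\|^2\le2\,\Delta_\mu(\gamma)^{1/(3a+1)}+\gamma ,
\]
with polynomials that depend only on $a$ and the bound on $\E y^4$, and with correlational queries in place of statistical queries. With the same replacement, Theorem \ref{thm:lower} and Theorem \ref{thm:opt}{\rm(ii)} also hold.
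\end{theorem}

\begin{proof}
We list the changes to the preceding proofs. Wherever an integral was bounded by the size of its integrand, we use the total variation measure. The identity in eq.~\eqref{eq:component} holds for signed measures. For even $g$, the degrees $n$ and $l$ are even and may be zero. In this case we put $n=2m$ and omit the factor $\R^N$ in eq.~\eqref{eq:W}.

Set $n_0=n(\gamma/2)$, and truncate the series \eqref{eq:entry} at $n(\eta)$ for an inverse-polynomial $\eta\le\gamma/2$. Every measured degree is then at most $3n(\eta)$. By eq.~\eqref{eq:regular}, the degrees and the factors $1/|c_n|$ are polynomially bounded. To estimate $\E[yG]$ with $\|G\|\le1$, clip $y$ to $[-b,b]$. The bias is at most $(\E y^4)^{1/2}/b$, and the variance is at most $b^2$. Thus the cost remains polynomial.

Lemma \ref{lem:two} and eq.~\eqref{eq:component} are unchanged. For any $\eta\le1/2$ and $n\le\min(n_0,n(\eta))$, they give $\|M_n-\Pi_{W_n}M_n\|^2\le\eta^{-3a}\Delta$. Hence
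\[
\sum_{n\le n_0}c_n^2\|M_n-\Pi_{W_n}M_n\|^2\le\eta^{-3a}\Delta+\eta .
\]
Take $\eta=\Delta^{1/(3a+1)}$, or let $\eta\to0$ if $\Delta=0$. If this value exceeds $1/2$, use the fact that the sum is at most one. The other error terms add up to at most $\gamma$, as before.

The first claim of Lemma \ref{lem:align} holds with the same proof. In the proof of Theorem \ref{thm:lower}, we answer each correlational query by zero. The proof of Theorem \ref{thm:opt}(ii) uses only these results.
\end{proof}

Write $c_n^{\rm sgn}$ for the coefficients in eq.~\eqref{eq:c}. The activation $\sqrt3\,\mathrm{erf}(z/\sqrt2)$ of the soft committee machine \cite{SS} has $c_n=\sqrt3\,2^{-n/2}c_n^{\rm sgn}$. The activation $|z|$ has $c_0^2=2/\pi$ and $c_n=c_{n-1}^{\rm sgn}/\sqrt n$ for even $n\ge2$. Both satisfy eq.~\eqref{eq:regular}.

The learning guarantee also applies to rectified linear units, because $2\max(z,0)=|z|+z$. The linear part is orthogonal to every even function $G_T$ and is estimated directly from $\E[y\x]$. For positive output weights, $\ip{s_{\J}}{s_{\B}}\ge2/\pi$ gives $\Delta_\mu(\gamma)\le\pi\gamma/2$. The polynomial-time learnability of positive networks proved in refs.~\cite{DDWZ,Zheng} thus appears as a special case, although those works output a small network and our rule does not.

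\section{Conclusion}

We have studied when a student that hears one randomly selected teacher at a time can acquire the vote of the whole ensemble. For Gaussian inputs and teachers without thresholds, one rule learns every ensemble in time $\mathrm{poly}(N,1/\gamma)$, up to an error controlled by the sub-ensembles on which a random perceptron has an edge of at most $\gamma$. Such sub-ensembles are exactly what obstructs SQ students. On classes closed under rotation and reweighting, polynomial SQ learnability, an inequality for the edge, and polynomial-time learnability by this rule are therefore equivalent.

The lower bound concerns SQ students only, and correlational ones for real-valued networks. The comparison with them loses a power of the error, and we do not know whether this loss is necessary. The running time is a polynomial of high degree, and the output is a polynomial in the input. It remains open whether a committee of perceptrons trained by a local rule, such as the perceptron rule with a margin, can achieve the same guarantee.

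\appendix
\section{Measurement of moments of high degree}

Here we prove Lemma \ref{lem:measure}. Following Cao et al.\ \cite{CQW}, we store the coefficients of a polynomial as a train with one index for each input element, and we compress the train after every increase in degree.

We may assume $\|T\|=1$. Successive QR factorizations of the train \cite{Oseledets} give matrices $U_1,\dots,U_n$, each with at most $w$ rows and operator norm at most one, such that
\[
\varphi_0=1,\qquad\varphi_j(\B)=U_j\big(\varphi_{j-1}(\B)\otimes\B\big),\qquad\varphi_n(\B)=\ip T{\B^{\otimes n}} .
\]
Let $\alpha$ range over $\{0,\dots,n\}^N$. Let $v_j(\B)$ be the vector whose entries are $\sqrt{j!/\alpha!}\,\B^\alpha$ for $|\alpha|=j$ and zero otherwise. It is a unit vector when $\B$ is. Put $\theta=\eta/(nN\sqrt{n+1})$.

For $j=0,\dots,n$, we construct a matrix $F^{(j)}$, with rows indexed by the coordinates $a$ of $\varphi_j$ and columns indexed by $\alpha$. It has the following properties.
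\begin{enumerate}
\item Its operator norm is at most one, and its columns vanish unless $|\alpha|=j$.
\item As an array in $(a,\alpha_1,\dots,\alpha_N)$, it is a train of width at most $(n+1)w/\theta^2$.
\item For every unit vector $\B$, we have $\|F^{(j)}v_j(\B)-\varphi_j(\B)\|\le j\eta/n$.
\end{enumerate}
We start from the row $F^{(0)}$ that indicates $\alpha=0$. Suppose that $F=F^{(j-1)}$ is given.

\medskip\noindent\emph{Raising the degree.} Let $\bm e_i$ be the coordinate vectors. For a vector $v$ supported on $|\alpha|=j$, define
\[
(Sv)_{\beta,i}=\sqrt{(\beta_i+1)/j}\;v_{\beta+\bm e_i},\qquad|\beta|=j-1 .
\]
Let $S$ vanish on all other degrees. Since $\sum_i\alpha_i=j$, the map $S$ is an isometry on degree $j$. Direct substitution gives $Sv_j(\B)=v_{j-1}(\B)\otimes\B$. The matrix $F'=U_j(F\otimes I)S$ therefore has operator norm at most one, and
\begin{equation}
\|F'v_j(\B)-\varphi_j(\B)\|\le\|Fv_{j-1}(\B)-\varphi_{j-1}(\B)\| . \label{eq:raise}
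\end{equation}
Its columns are
\[
F'_\alpha=\sum_{i:\,\alpha_i\ge1}\sqrt{\alpha_i/j}\;U_j(F_{\alpha-\bm e_i}\otimes\bm e_i).
\]
The $i$th term is obtained from the train $F$ by changing only the factors for $a$ and $\alpha_i$. Hence $F'$ is a train whose width is at most $N$ times that of $F$.

\medskip\noindent\emph{Compression.} For an array $Y$ in $(a,\alpha_1,\dots,\alpha_N)$, let $Y_{[i]}$ be the matrix with rows indexed by $(a,\alpha_1,\dots,\alpha_{i-1})$ and columns indexed by $(\alpha_i,\dots,\alpha_N)$. Set $X_{N+1}=\R$. For $i=N,\dots,1$, restrict the linear map $F'_{[i]}$ to $\R^{n+1}\otimes X_{i+1}$. Let $X_i$ be the span of the right singular vectors of this restriction whose singular values exceed $\theta$. Let $X_i'$ be its orthogonal complement in $\R^{n+1}\otimes X_{i+1}$.

The squares of the entries of $F'$ add up to at most $w$, so $\dim X_i\le w/\theta^2$. The Gram matrix of each restriction has polynomial size. It is computed in polynomial time by summing over the indices of the trains one at a time. The inclusions $X_i\subset\R^{n+1}\otimes X_{i+1}$ express $F'\Pi_{X_1}$ as a train of width at most $w/\theta^2$.

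To bound the effect of this projection, note that
\[
I-\Pi_{X_1}=\sum_{i=1}^NI\otimes\Pi_{X_i'},
\]
and that $F'_{[i]}\Pi_{X_i'}$ has operator norm at most $\theta$. Let $u$ be a unit vector indexed by $a$. The matrix $(u\otimes v_j(\B))_{[i]}$ is a sum of $j+1$ matrices of rank at most one, one for each value of $\alpha_1+\dots+\alpha_{i-1}$. Its Frobenius norm is one, so its nuclear norm is at most $\sqrt{n+1}$. Consequently,
\begin{equation}
\big|u^{\mathsf T}F'(I-\Pi_{X_1})v_j(\B)\big|
\le\sum_{i=1}^N\big|\ip{F'_{[i]}\Pi_{X_i'}}{(u\otimes v_j(\B))_{[i]}}\big|
\le N\theta\sqrt{n+1}=\frac\eta n . \label{eq:compress}
\end{equation}

Define $F^{(j)}$ from $F'\Pi_{X_1}$ by setting the columns with $|\alpha|\ne j$ to zero. This does not increase the operator norm or change the product with $v_j(\B)$. It is carried out by passing the partial sum of the $\alpha_i$ along the train, which multiplies the width by at most $n+1$. Properties 1 and 2 follow. Property 3 follows from eqs.~\eqref{eq:raise} and \eqref{eq:compress}.

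\medskip\noindent\emph{The function $G_T$.} The matrix $F^{(n)}$ is a single row of norm at most one. Put
\[
G_T(\x)=\sum_\alpha F^{(n)}_\alpha h_\alpha(\x).
\]
Then $\|G_T\|\le1$. By eq.~\eqref{eq:add}, $\ip{G_T}{h_n(\B\cdot\x)}=F^{(n)}v_n(\B)$, which is within $\eta$ of $\ip T{\B^{\otimes n}}$. Writing the train as $F^{(n)}_\alpha=F_1(\alpha_1)\cdots F_N(\alpha_N)$, we have
\[
G_T(\x)=\prod_{i=1}^N\Big(\sum_{k=0}^nh_k(x_i)F_i(k)\Big).
\]
This is a product of $N$ matrices of polynomial size, which completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Breiman} L. Breiman: Mach. Learn. {\bf 24} (1996) 123.
\bibitem{FS} Y. Freund and R. E. Schapire: J. Comput. Syst. Sci. {\bf 55} (1997) 119.
\bibitem{MO} S. Miyoshi and M. Okada: J. Phys. Soc. Jpn. {\bf 75} (2006) 044002.
\bibitem{UMO} H. Utsumi, S. Miyoshi, and M. Okada: J. Phys. Soc. Jpn. {\bf 76} (2007) 114001.
\bibitem{HM} K. Hara and S. Miyoshi: {\it Statistical Mechanics of On-line Ensemble Teacher Learning through a Novel Perceptron Learning Rule}, arXiv:1608.06562.
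\bibitem{SIM} Y. Sun, S. Ioannidis, and A. Montanari: {\it Learning Mixtures of Linear Classifiers}, Proc. ICML (2014).
\bibitem{CDV} A. Chen, A. De, and A. Vijayaraghavan: {\it Algorithms for Learning a Mixture of Linear Classifiers}, Proc. ALT (2022).
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and Y. Sun: {\it SQ Lower Bounds for Learning Mixtures of Linear Classifiers}, arXiv:2310.11876.
\bibitem{Kearns} M. Kearns: J. ACM {\bf 45} (1998) 983.
\bibitem{LL} A. Liu and J. Li: {\it Clustering Mixtures with Almost Optimal Separation in Polynomial Time}, Proc. STOC (2022).
\bibitem{DK} I. Diakonikolas and D. M. Kane: {\it Implicit High-Order Moment Tensor Estimation and Learning Latent Variable Models}, arXiv:2411.15669.
\bibitem{DDWZ} I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis: {\it Learning Positive Linear Combinations of ReLUs in Fully Polynomial Time}, arXiv:2610.32940.
\bibitem{Zheng} Z. Zheng: {\it Polynomial Learning of Positive ReLU Networks under Gaussian Inputs}, arXiv:2610.25116.
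\bibitem{CQW} Y. Cao, H. Qi, and H. Wang: {\it Learning Mixtures of Linear Regressions in Polynomial Time}, arXiv:2612.50967.
\bibitem{FewNeg} {\it Learning ReLU Networks with Few Negative Output Weights in Polynomial Time}, arXiv:2612.46329.
\bibitem{BFJ} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich: Proc. STOC (1994) 253.
\bibitem{Feldman} V. Feldman: J. Comput. Syst. Sci. {\bf 78} (2012) 1444.
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz: {\it SGD Learning on Neural Networks: Leap Complexity and Saddle-to-Saddle Dynamics}, Proc. COLT (2023).
\bibitem{AB} E. Abbe and E. Boix-Adser\`a: {\it On the Non-universality of Deep Learning: Quantifying the Cost of Symmetry}, Proc. NeurIPS (2022).
\bibitem{ACHM} E. Abbe, E. Cornacchia, J. Haz{\l}a, and C. Marquis: {\it An Initial Alignment between Neural Network and Target Is Needed for Gradient Descent to Learn}, Proc. ICML (2022).
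\bibitem{Oseledets} I. V. Oseledets: SIAM J. Sci. Comput. {\bf 33} (2011) 2295.
\bibitem{Schur} I. Diakonikolas and D. M. Kane: {\it Efficiently Learning One-Hidden-Layer ReLU Networks via Schur Polynomials}, Proc. COLT (2024).
\bibitem{SS} D. Saad and S. A. Solla: Phys. Rev. E {\bf 52} (1995) 4225.
\end{thebibliography}
\end{document}
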